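# Limit grammars and endless oscillations of stochastic OT error-driven ranking algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error bound for the stochastic error-driven learner of Optimality Theory (OT) assumes bounded perturbations of the ranking values (Magri 2015, *J. Logic Comput.*). With the Gaussian perturbations used in practice, the learner never stops updating. This article asks which grammar it is heading for. Without constraint promotion, the ranking vector after $t$ data stays within a bounded distance of $\sigma\sqrt{2\log t}$ times an explicit vector determined by the data. That vector can contradict the ranking learned with bounded perturbations. Calibrated promotion, with constant $0<c<1$, multiplies the long-run number of errors by almost exactly $1/(1-c)$ on every deep hierarchy with one loser-preferrer per datum. It can also destroy the limit. For every such $c$, there are consistent data on which, with positive probability, the learner swings forever between two opposite and ever more categorical rankings. The Perceptron learner of Harmonic Grammar always converges in direction.

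*Keywords:* Optimality Theory, error-driven learning, constraint promotion, fictitious play, Harmonic Grammar.

---

An *error-driven ranking algorithm* (EDRA) for *Optimality Theory* (OT; [13]) keeps a numerical value for each constraint and adjusts these values after each mistake. A *stochastic* EDRA perturbs the values at random before evaluating a datum ([1]). Learners that only demote constraints succeed on consistent data ([2, 16]). Unrestrained promotion can make them fail ([12]), and *calibrated* promotion repairs that failure ([7]), although it can still fail on data with variation ([10]). Magri [8, 9] shows that a calibrated stochastic EDRA stops after few errors when its perturbations are bounded. He also argues that little depends on whether they are bounded or Gaussian.

A Gaussian learner, however, has a positive probability of error at every step, so it has no final grammar. Consistent data usually admit many rankings, which disagree on unseen forms. Which of them does the learner approach? Is it the one found with bounded perturbations? Does the learner approach any ranking at all? To my knowledge, these questions have not been raised for EDRAs. Their counterpart for linear classifiers has been studied as the *implicit bias* of gradient descent ([11, 15]). This article answers them. For bounded learners, the critical value of the calibration constant is 1. For the existence of a Gaussian limit, it turns out to be 0.

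Section 1 defines the learner and Section 2 recalls the bounded case. Section 3 shows that the Gaussian learner eventually repairs only its weakest points. Section 4 computes its limit in the absence of promotion. Section 5 determines the effect of promotion on the number of errors. Section 6 shows that any positive amount of promotion can cause endless oscillation, and compares OT with *Harmonic Grammar* (HG). Section 7 concludes. Proofs are in the appendices.

## 1 Gaussian error-driven ranking algorithms

There are $n$ constraints $C_1,\dots,C_n$. The data are the rows of a finite, non-empty matrix of *elementary ranking conditions* (ERCs). A row specifies a set $W$ of winner-preferring constraints and a disjoint, non-empty set of loser-preferring constraints. Each loser-preferrer $C_k$ of the row yields a *condition* $(W,k)$, which requires some member of $W$ to outrank $C_k$. The matrix is always assumed to be *consistent*: some ranking meets all its conditions.

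The learner holds a ranking vector $\theta\in\mathbb R^n$. At each step it receives a row, drawn independently according to fixed positive frequencies. It samples independent Gaussian values $\epsilon_1,\dots,\epsilon_n$ with mean 0 and variance $\sigma^2>0$. A loser-preferrer $C_k$ of the row is *undominated* if

$$\theta_k+\epsilon_k\ \ge\ \theta_h+\epsilon_h\quad\text{for all }h\in W. \tag{1}$$

If there is such a constraint, the learner has made an *error* and performs the following *update*.

(2) a. Every undominated loser-preferrer is lowered by 1.
  b. Every member of $W$ is raised by $c/|W|$.

The *calibration constant* satisfies $0\le c<1$ throughout. This is the stochastic EDRA of [8], with Gaussian perturbations.

I write $\theta^t$ for the ranking vector after $t$ data and $N_t$ for the number of errors so far. The initial vector $\theta^0$ is arbitrary unless stated otherwise. Inequalities between vectors are coordinatewise. In statements about $t\to\infty$, the constants implicit in $O(\cdot)$ and $\Theta(\cdot)$ may depend on the run.

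The learner's grammar is the random ranking given by the order of the values $\theta_k+\epsilon_k$. The probability that it ranks $C_h\gg C_k$ tends to 1 exactly when $\theta_h-\theta_k\to+\infty$. This probability can be observed on any unseen input whose two candidates pit $C_h$ against $C_k$.

The running example is the *antiP-matrix* of [8]. Its conditions are $(\{1\},2)$ and $(\{k-2,k-1\},k)$ for $3\le k\le n$. For $n=5$ it is

$$\begin{array}{ccccc}C_1&C_2&C_3&C_4&C_5\\\hline \mathrm W&\mathrm L&&&\\ \mathrm W&\mathrm W&\mathrm L&&\\ &\mathrm W&\mathrm W&\mathrm L&\\ &&\mathrm W&\mathrm W&\mathrm L\end{array} \tag{3}$$

These data leave the relative ranking of $C_4$ and $C_5$ open.

## 2 Review of the theory of bounded EDRAs

The classical analysis has two ingredients. First, no constraint can fall far below the position that a consistent ranking assigns to it ([16]). Second, calibration ensures (4) ([7]).

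(4) Each update lowers $\sum_k\theta_k$ by at least $1-c$, and by exactly $1-c$ if it demotes a single constraint.

For perturbations confined to $[-\Delta,\Delta]$ and a null initial vector, these give a bound of $(1+2\Delta)n(n-1)/(2(1-c))$ errors ([8, Theorem 2]). As noted there, Gaussian values lie in such an interval with high probability. This extends the bound to any fixed number of data, for large enough $\Delta$. It does not extend it to an infinite run, which almost surely contains infinitely many errors.

Without promotion, the outcome of bounded learning is easy to describe. Let $d$ be the least vector of non-negative integers such that every condition $(W,k)$ has some $h\in W$ with $d_h<d_k$. Thus $d_k$ is the *stratum* of $C_k$ in Tesar and Smolensky's hierarchy, counted from 0. Their reasoning gives the following fact (see also [2]), verified in Appendix C.

**Fact 1.** Let $c=0$ and $\theta^0=0$, and let the perturbations be uniform on $[-\Delta,\Delta]$ with $\Delta>0$. The learner almost surely stops at $-\lceil2\Delta\rceil\,d$. ∎

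For (3) we have $d=(0,1,1,2,2)$. The bounded learner thus ends up ranking $C_4$ and $C_5$ either way with probability $1/2$.

## 3 Growth of the margin

The observation that a stochastic learner builds a safety margin goes back to Boersma [1]. For Gaussian perturbations, the appropriate measure of that margin is Euclidean. The *margin* $m_{W,k}(\theta)$ of a condition is the distance from $\theta$ to the cone of vectors that violate it, namely $\{y: y_k\ge y_h\text{ for all }h\in W\}$. With $x_+=\max(x,0)$,

$$m_{W,k}(\theta)^2=\min_{x\in\mathbb R}\Big[(x-\theta_k)_+^2+\sum_{h\in W}(\theta_h-x)_+^2\Big]. \tag{5}$$

Let $\mu(\theta)$ be the least margin of any condition. It is positive exactly when the unperturbed vector $\theta$ meets all conditions.

When a row with winner-preferrers $W$ demotes $C_k$, I say that the demotion takes place *at margin* $m_{W,k}(\theta)$, where $\theta$ is the vector before the update. The update is *greedy* if all its demotions take place at margin at most $\mu(\theta)+1$.

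The first two lemmas are deterministic and are proved in Appendix A. Lemma 1 adapts the argument of [16] to margins.

**Lemma 1.** Let $\mu(\varphi)>0$ and $s\ge0$. Consider a sequence of updates that starts from a vector $\ge\varphi$ and whose demotions all take place at margin at most $\mu(\varphi)+s$. Throughout the sequence, $\theta_k\ge\varphi_k-(n-1)(1+\sqrt2\,s)$ for every $k$. ∎

**Lemma 2.** There are constants $\kappa,K>0$, depending only on $n$ and $c$, such that $T$ consecutive greedy updates, starting from any vector with $\mu>0$, increase $\mu$ by at least $\kappa T-K$. ∎

A condition with margin $m$ is violated with probability roughly $e^{-m^2/2\sigma^2}$. Once the margins are large, a difference of 1 between two of them outweighs any difference in frequency. This is the content of Lemma 3.

**Lemma 3.**
(a) The probability that all updates are greedy tends to 1 as $\mu(\theta^0)\to\infty$, uniformly in $\theta^0$.
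(b) From any initial vector, almost surely all but finitely many updates are greedy and $\mu\to\infty$. ∎

Converting updates into data introduces the scale

$$\rho_t=\sigma\sqrt{2\log t}. \tag{6}$$

**Theorem 1.** Almost surely $\mu(\theta^t)=\rho_t+O(1)$ and $N_t=\Theta(\sqrt{\log t})$, and the probability that $\theta^t$ errs on the next datum is $t^{-1+o(1)}$. ∎

Lemma 3 and Theorem 1 are proved in Appendix B. Every calibrated Gaussian learner therefore masters its training data. It remains to see how it resolves the rankings that the data leave open.

## 4 The limit grammar without promotion

**Lemma 4.** Among the vectors $\theta\le0$ with $\mu(\theta)\ge1$ there is a coordinatewise greatest one, $\theta^*$. It satisfies $d_k\le-\theta^*_k\le\sqrt2\,d_k$. It is computed by repeating the following steps until every constraint has been placed.

(7) a. For each unplaced constraint $C_k$, find the largest value $\le0$ at which all conditions $(W,k)$ have margin at least 1, counting only the placed members of $W$. Use $-\infty$ if there is no such value.
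  b. Choose a constraint for which this value is largest and place it there. ∎

The procedure is a real-valued analogue of Recursive Constraint Demotion ([16]). It is organized like the Dijkstra-type algorithms of [17].

**Theorem 2.** Let $c=0$. For all frequencies and all initial vectors, almost surely

$$\theta^t=\rho_t\,\theta^*+O(1). \tag{8}$$

If each row has a single loser-preferrer, then $N_t=\rho_t\|\theta^*\|_1+O(1)$, where $\|\theta^*\|_1=\sum_k|\theta_k^*|$. ∎

Both results are proved in Appendix C. If $\theta^*_h>\theta^*_k$, the ranking $C_h\gg C_k$ becomes categorical. If $\theta^*_h=\theta^*_k$, the two values stay a bounded distance apart. Frequencies and initial biases affect only the bounded term in (8). The same holds for finitely many corrupted data, since the theorem applies from the last of them onwards.

The vector $\theta^*$ need not respect the strata. Suppose a condition has $w$ winner-preferrers, all at height $\gamma$ above its loser-preferrer. By (5), its margin is $\gamma\sqrt{w/(w+1)}$. One winner-preferrer thus needs a lead of $\sqrt2$, while two need only $\sqrt{3/2}$. For the matrix (3), procedure (7) gives

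$$-\theta^*=\big(0,\ \sqrt2,\ \sqrt2,\ \sqrt2+\sqrt{3/2},\ 2\sqrt2\big). \tag{9}$$

The Gaussian learner acquires a categorical $C_4\gg C_5$ where the bounded learner has free variation.

The two learners can also contradict each other outright. Take constraints $P_0,\dots,P_7$, where $P_j$ must be outranked by $P_{j-1}$. Add constraints $R_j,R_j'$ for $0\le j\le8$, where for $j\geq1$ each of $R_j,R'_j$ must be outranked by $R_{j-1}$ or $R'_{j-1}$. By Fact 1, the bounded learner ends with a categorical $P_7\gg R_8$. But $\theta^*$ places $P_7$ at $-7\sqrt2=-\sqrt{98}$ and $R_8$ at $-8\sqrt{3/2}=-\sqrt{96}$. The Gaussian learner therefore tends to a categorical $R_8\gg P_7$.

## 5 Dependence of the number of errors on the promotion amount

In the simulations of [8, Section 5], promotion slows the deterministic learner on Pater's matrices, whose extra winner-preferrers are irrelevant to consistency. It speeds the learner up on antiP-matrices, whose extra winner-preferrers are relevant. For the Gaussian learner on deep hierarchies, this distinction disappears in the long run. The proof is in Appendix C.

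**Theorem 3.** Let $0<c<1$ and $\beta=\sqrt2\,\log n/\log(1/c)$. Almost surely, for every $k$,

$$\rho_t\theta_k^*-O(1)\ \le\ \theta_k^t\ \le\ \rho_t(\theta_k^*+\beta)+O(1). \tag{10}$$

If each row has a single loser-preferrer, then

$$\rho_t\big(\|\theta^*\|_1-n\beta\big)-O(1)\ \le\ (1-c)N_t\ \le\ \rho_t\|\theta^*\|_1+O(1). \tag{11}$$

∎

For such a matrix, let $\bar d$ be the average stratum, so that $\|\theta^*\|_1\ge n\bar d$. Divide the number of errors made with promotion by the number made without it. By Theorems 2 and 3, all limit points of this ratio lie between

$$\frac{1-\beta/\bar d}{1-c}\qquad\text{and}\qquad\frac1{1-c}. \tag{12}$$

For fixed $c$, the factor $1/(1-c)$ of the worst-case bounds is thus paid on *every* such matrix whose average stratum is large compared with $\log n$. AntiP-matrices have $d_k=\lfloor k/2\rfloor$. On them, promotion multiplies the long-run number of errors by $(1-O(\log n/n))/(1-c)$.

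## 6 Promotion can prevent convergence

Theorem 3 confines $\theta^t/\rho_t$ to a band above $\theta^*$. The next theorem says that it need not settle inside that band.

**Theorem 4.** For every $0<c<1$ there is a consistent matrix, with one loser-preferrer per row and two distinguished constraints $A_1,A_2$, that has the following property. For every $\sigma$ and all positive frequencies, the learner started at $\theta^0=0$ satisfies

$$\liminf_{t\to\infty}\frac{\theta^t_{A_1}-\theta^t_{A_2}}{\rho_t}\ <\ 0\ <\ \limsup_{t\to\infty}\frac{\theta^t_{A_1}-\theta^t_{A_2}}{\rho_t} \tag{13}$$

with positive probability. On that event, the probability that its grammar ranks $A_1\gg A_2$ has lower limit 0 and upper limit 1. By taking disjoint copies of the matrix, the probability that some pair of constraints satisfies (13) can be brought arbitrarily close to 1. ∎

Together with Theorem 2, this gives a dichotomy for calibrated learners: *the normalized ranking vector converges almost surely on all consistent data if and only if $c=0$.*

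The matrix depends on positive integers $M<M'<\ell$. It has three *modules*, indexed by $i$ modulo 3, and one further constraint $X$. Module $i$ consists of a *root* $A_i$, a constraint $B_i$ and a chain $Z_{i,1},\dots,Z_{i,\ell}$. In each row, one winner-preferrer is singled out as the *parent* and the others are called *extras*.

(14)

| Loser-preferrer | Parent | Extras |
|---|---|---|
| $Z_{i,1}$ | $A_i$ | the last $M$ members of chain $i$ |
| $Z_{i,j}$, for $2\le j\le\ell$ | $Z_{i,j-1}$ | none |
| $B_i$ | $A_i$ | the last $M'$ members of chain $i$ |
| $X$ | $B_i$ | $Z_{i+1,2}$ |

The rows of the first three kinds are *module rows*. The last one is *relay $i$*. The matrix is consistent, with strata 0 for $A_i$, 1 for $B_i$, $j$ for $Z_{i,j}$ and 2 for $X$.

The mechanism is as follows. As the margin grows, $X$ has to keep falling. A greedy learner lowers it through the relay of the lowest module, say module $i$. That relay promotes $B_i$ and $Z_{i+1,2}$. Both must then be pushed back down, which passes some promotion on to $A_i$ and $A_{i+1}$. When $M'$ is much larger than $M$, far more reaches $A_{i+1}$ than $A_i$. The lowest module thus helps its neighbour more than itself, and the three roots chase each other in ever longer rounds.

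The resulting motion is that of *fictitious play* ([4]) in a game of the rock–paper–scissors type. Such cycling was discovered by Shapley [14]; see also [5]. The task of Appendix D is to show that a calibrated EDRA carries out this motion on consistent data.

The situation in HG is different. There, each datum is a non-zero vector $a$ of violation differences. The Gaussian learner with weights $w$ errs when $(w+\epsilon)\cdot a\le0$, and the untruncated Perceptron rule then replaces $w$ by $w+a$ ([3]).

**Fact 2.** Suppose that some weight vector has a positive product with each of the finitely many data. Then almost surely $w/\|w\|$ converges to the unit vector $u$ that maximizes $\min_a u\cdot a/\|a\|$. ∎

This is what one expects from the maximum-margin theorems for the greedy Perceptron ([6]) and for gradient descent ([11, 15]). Appendix E gives the short adaptation.

## 7 Conclusions

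A calibrated Gaussian EDRA always masters consistent data, with a margin of $\sigma\sqrt{2\log t}+O(1)$. What it learns about unseen forms depends on two choices that the earlier error bounds treat as minor. The shape of the perturbations matters, since bounded and Gaussian demotion-only learners can reach opposite categorical rankings. The presence of promotion matters even more, since any positive amount can leave the learner without a limit. Error bounds favour OT over HG ([8, 9]), whereas the existence of a limit favours HG and demotion-only OT over OT with promotion.

These results are asymptotic. The $N$th error occurs only after $e^{\Theta(N^2)}$ data, so the theorems are not predictions about short simulations. The matrix (14) is also artificial. I do not know whether oscillation arises with standard phonological constraints, nor whether it can be forced with probability exactly 1.

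## Appendix A. Margins and greedy updates

A vector $y$ violates $(W,k)$ exactly when some $x$ satisfies $y_k\ge x\ge y_h$ for all $h\in W$. This gives (5). The margin $m=m_{W,k}$ has the following properties.

**(M1)** It is 1-Lipschitz and positively homogeneous, and it is unchanged when a constant is added to all coordinates. It is non-decreasing in $\theta_h$ for $h\in W$ and non-increasing in $\theta_k$. Deleting members of $W$ cannot increase it.

**(M2)** Let $\gamma=\max_{h\in W}\theta_h-\theta_k$ be the *gap*. Then $\gamma_+/\sqrt2\le m\le\gamma_+$.

**(M3)** Members of $W$ with $\theta_h\le\theta_k$ can be deleted without changing $m$. If $p\in W$ has $\theta_p>\theta_k$, and all other members have values at most $(\theta_p+\theta_k)/2$, then $m=(\theta_p-\theta_k)/\sqrt2$.

**(M4)** If $m>0$, lowering $\theta_k$ by $s$ raises $m$ by at least $s/\sqrt2$.

Property (M1) is immediate. For (M2), keep only the highest member of $W$ to get the lower bound, and take $x=\max_W\theta_h$ to get the upper bound. For (M3), note that the minimum in (5) can be restricted to $x\ge\theta_k$. For its second claim, take $x=(\theta_p+\theta_k)/2$ and use (M2).

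For (M4), the minimizer in (5) satisfies $v:=x-\theta_k=\sum_W(\theta_h-x)_+>0$, so $m^2\le2v^2$. The squared distance to a closed convex set is differentiable, with gradient twice the difference between the point and its projection. Hence $\partial m/\partial\theta_k=-v/m\le-1/\sqrt2$.

An update changes each coordinate by at most 1. It therefore changes $\mu$ by at most $\sqrt n$.

*Proof of Lemma 1.* Number the constraints so that $\varphi_1\ge\dots\ge\varphi_n$, and put $b=1+\sqrt2\,s$. I show by induction on time that $\theta_k\ge\varphi_k-(k-1)b$ for all $k$.

Suppose $C_k$ is demoted through $(W,k)$. The set $W'=\{h\in W:\varphi_h>\varphi_k\}$ is non-empty and is contained in $\{1,\dots,k-1\}$. So $\theta_h\ge\varphi_h-(k-2)b$ on $W'$. If $\theta_k<\varphi_k-(k-2)b-\sqrt2\,s$, then (M1), (M4) and (M3) give

$$m_{W,k}(\theta)\ \ge\ m_{W',k}(\theta)\ >\ m_{W',k}(\varphi)+s\ =\ m_{W,k}(\varphi)+s\ \ge\ \mu(\varphi)+s,$$

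contrary to the hypothesis. Hence $\theta_k\ge\varphi_k-(k-1)b$ still holds after the demotion. ∎

*Proof of Lemma 2.* Fix an integer $T_0>n(n-1)(1+2\sqrt2)/(1-c)$, and let $\varphi$ be the starting vector. Suppose that $\mu<\mu(\varphi)+1$ before each of $T_0$ greedy updates. Then Lemma 1 applies with $s=2$, and its conclusion contradicts (4).

So $\mu$ gains at least 1 within $T_0$ updates, and the argument can be restarted at that point. There is thus a time $T'\in(T-T_0,T]$ at which $\mu$ has gained at least $T'/T_0$. Take $\kappa=1/T_0$ and $K=1+T_0\sqrt n$. ∎

## Appendix B. The Gaussian learner is eventually greedy

From now on, $\theta(N)$ is the vector after $N$ updates and $\mu(N)=\mu(\theta(N))$. The vectors $\theta(N)$ form a Markov chain. The constants $a_1,a_2,a_3>0$ below do not depend on $\theta$.

Let $E$ be the cone of vectors that violate a condition with margin $m$. Then

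$$a_1(1+m)^{-n}e^{-m^2/2\sigma^2}\ \le\ \Pr(\theta+\epsilon\in E)\ \le\ e^{-m^2/2\sigma^2}. \tag{A.1}$$

The upper bound holds because $E$ lies in a half-space at distance $m$ from $\theta$. For the lower bound, let $y$ be the point of $E$ nearest to $\theta$, and let $r=1/(1+m)$. The set $y+\{v\in E:\|v\|\le r\}$ lies in $E$. Its volume is a positive constant times $r^n$. Its points have squared distance at most $(m+r)^2\le m^2+3$ from $\theta$. Integrating the Gaussian density over this set gives the bound.

Consequently, the probability $q(\theta)$ of an error on the next datum satisfies

$$a_2(1+\mu)^{-n}e^{-\mu^2/2\sigma^2}\ \le\ q(\theta)\ \le\ n\,e^{-\mu^2/2\sigma^2}, \tag{A.2}$$

where $\mu=\mu(\theta)$. Conditioning on an error gives, for $r\ge0$,

$$\Pr(\text{the next update demotes at margin}\ge r)\ \le\ a_3(1+\mu)^n e^{-(r^2-\mu^2)/2\sigma^2}. \tag{A.3}$$

*Proof of Lemma 3.* (a) By (A.3), the next update fails to be greedy with probability at most $f(\mu)=a_3(1+\mu)^ne^{-\mu/\sigma^2}$. This function is eventually decreasing. For large $\mu(0)$, Lemma 2 shows that update $T+1$ is the first non-greedy one with probability at most $f(\mu(0)+\kappa T-K)$. The sum of these terms over $T\ge0$ tends to 0 as $\mu(0)\to\infty$.

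(b) Fix a positive integer $J$. Whenever $\mu(N)\le J$, apply (A.3) with $r^2=J^2+4\sigma^2\log N$. The resulting probabilities are $O(N^{-2})$. By the Borel–Cantelli lemma, almost surely on the event $\sup_N\mu(N)\le J$, the first $N$ updates all demote at margin $O(\sqrt{\log N})$.

By consistency, there is a vector $\varphi\le\theta(0)$ with $\mu(\varphi)>0$. On the event just considered, Lemma 1 gives $\sum_k\theta_k(N)\ge-O(\sqrt{\log N})$, contradicting (4). So $\mu(N)$ is almost surely unbounded.

Now apply (a) at the first time at which $\mu>J$, and let $J\to\infty$. Almost surely there is a time at which $\mu>K$ and after which every update is greedy. By Lemma 2, $\mu(N)\to\infty$. ∎

*Proof of Theorem 1.* By Lemmas 2 and 3, almost surely

$$\mu(N)=\Theta(N),\qquad \max_{j\le N}\mu(j)=\mu(N)+O(1). \tag{A.4}$$

Let $\nu_N$ be the number of data received after update $N$, up to and including the one that triggers update $N+1$. Given the past, $\nu_N$ is geometric with parameter $q_N=q(\theta(N))$. Each of the events $q_N\nu_N>N^2$ and $q_N\nu_N<N^{-2}$ has probability at most $N^{-2}$. By Borel–Cantelli and (A.2),

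$$\log\nu_N=\mu(N)^2/2\sigma^2+O(\log N).$$

If $N_t=N$, then $\nu_{N-1}\le t\le\nu_0+\dots+\nu_N$. With (A.4), this gives $\rho_t^2=\mu(N)^2+O(N)$, and hence $\rho_t=\mu(N)+O(1)$. The other two claims follow from (A.4) and (A.2). ∎

## Appendix C. The limit vector and the number of errors

If $\theta\le0$ has all gaps at least 1, then so does the integer vector $\lceil\theta\rceil$. By the definition of $d$,

$$\theta\le0\text{ and all gaps}\ge1\quad\Longrightarrow\quad\theta\le-d. \tag{A.5}$$

*Proof of Fact 1.* Put $J=\lceil2\Delta\rceil$. All ranking values are integers, and a condition is violated with positive probability exactly when its gap is less than $J$.

The inequality $\theta\ge-Jd$ is preserved. Indeed, if $C_k$ is demoted through $(W,k)$ and $h\in W$ has $d_h<d_k$, then beforehand $\theta_k>\theta_h-J\ge-Jd_k$. So there are finitely many updates. Almost surely the final vector has all gaps at least $J$, and then $\theta\le-Jd$ by (A.5). ∎

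*Proof of Lemma 4.* The set $F=\{\theta\le0:\mu(\theta)\ge1\}$ is closed, and it contains $-\sqrt2\,d$ by (M2). It is also closed under coordinatewise maxima: for a condition $(W,k)$, take the vector with the larger $k$th coordinate and apply (M1). An element of $F$ that maximizes $\sum_k\theta_k$ is therefore its greatest element $\theta^*$. By (M2) and (A.5), $\theta^*\le-d$.

Suppose that (7) has so far placed constraints at their values in $\theta^*$. Let $v_j$ be the value computed in (7a) for an unplaced $C_j$. Replacing $\theta_j^*$ by $\max(\theta_j^*,v_j)$ keeps $\theta^*$ in $F$, by (M1). Hence $v_j\le\theta^*_j$.

Let $C_k$ be an unplaced constraint with largest $\theta_k^*$. By (M3), the unplaced constraints can be deleted from its conditions, so $v_k=\theta_k^*$. If (7b) chooses $C_j$, then $\theta_k^*=v_k\le v_j\le\theta^*_j\le\theta^*_k$. So $C_j$ is placed correctly. ∎

*Proof of Theorems 2 and 3.* Let $D_t$ be the maximum of 1 and the margins at which demotions took place during the first $t$ data. By Lemma 3, (A.4) and Theorem 1, $D_t\le\rho_t+O(1)$.

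Apply Lemma 1 with $s=0$ and $\varphi_k=D_t\theta^*_k+\min_j\theta_j^0$. For every $0\le c<1$, this gives

$$\theta_k^t\ \ge\ \rho_t\theta_k^*-O(1). \tag{A.6}$$

For large $t$, subtracting $\max_j\theta^t_j$ from all coordinates of $\theta^t$ and dividing by $\mu(\theta^t)$ yields an element of $F$. Hence

$$\theta^t_k\ \le\ \max_j\theta_j^t+\rho_t\theta_k^*+O(1). \tag{A.7}$$

If $c=0$, the maximum never increases, and (8) follows.

Now let $c>0$ and fix $t$. By (M2), every demotion so far took place at a gap of at most $\Gamma=\sqrt2\,D_t$. Put

$$\Lambda=\frac{\Gamma+2}{\log(1/c)},\qquad \Phi(\theta)=\sum_je^{\theta_j/\Lambda}.$$

Consider one of these updates, and a constraint $C_k$ that it demotes. The demotion lowers $\Phi$ by at least $\Lambda^{-1}e^{(\theta_k-1)/\Lambda}$. The promotions together raise it by at most $c\Lambda^{-1}e^{(\theta_k+\Gamma+1)/\Lambda}$, which is the same number. So $\Phi(\theta^t)\le\Phi(\theta^0)$, and

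$$\max_j\theta_j^t\ \le\ \max_j\theta^0_j+\Lambda\log n\ \le\ \beta\rho_t+O(1).$$

With (A.6) and (A.7), this proves (10). The claims about $N_t$ in both theorems follow by summing over $k$ and using (4). ∎

## Appendix D. Oscillation of the calibrated learner

This appendix proves Theorem 4 for the matrix (14).

**Conserved quantities.** In each module, assign the weights $\omega(A_i)=1$, $\omega(Z_{i,j})=c^{j-1}z$ and $\omega(B_i)=b$, where

$$z=\frac{c}{M+1-c\,s_M},\qquad b=\frac{c\,(1+z\,s_{M'})}{M'+1},\qquad s_r=\sum_{j=\ell-r+1}^{\ell}c^{j-1}.$$

In every module row, the weight of the loser-preferrer is then $c$ times the average weight of the winner-preferrers. Module rows therefore leave unchanged the quantities

$$Q_i=\sum_{k\text{ in module }i}\omega(k)\,\theta_k.$$

Put $S_i=2Q_i/(cb)$ and $G=cz/b$. Then

$$\text{relay }i\text{ adds }1\text{ to }S_i\text{ and }G\text{ to }S_{i+1},\text{ and leaves }S_{i-1}\text{ unchanged.} \tag{A.8}$$

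Let $\Omega=\sum\omega(k)\geq1$ and $H=\sum\omega(k)d_k$, both summed over one module. We have $H\le b+z/(1-c)^2$. As $\ell\to\infty$, $z\to c/(M+1)$ and $b\to c/(M'+1)$. Choosing first $M$, then $M'$, then $\ell$ large enough, we obtain

$$H+2z\le\tfrac14,\qquad G\ge4. \tag{A.9}$$

In particular, a relay update adds at most $z/2$ to any $Q_i$.

Write $g=\sqrt2\,\mu$. The *length* of a row is the value of its parent minus the value of its loser-preferrer. By (M2),

$$\text{a row that triggers a greedy update has length at most }g+2. \tag{A.10}$$

Two positive integers $h_0\le y$ will be chosen later, with $y$ large. In this appendix, $O(1)$ denotes a quantity bounded by a constant that depends *only on the matrix and on $c$*. The constant does not depend on $h_0$, $y$, the time or the run.

**Step 1: a starting point.** Starting from 0, apply relays 1, 2 and 3 respectively $y$, $y+h_0$ and $y$ times, and call the result $\psi$. Then $\psi_X=-3y-h_0$ and $0\le Q_i\le2zy$. Moreover,

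$$S_2=S_1+h_0,\qquad S_3=S_1+Gh_0. \tag{A.11}$$

Define $\varphi_X=\psi_X$. For $k$ in module $i$, define $\varphi_k=x_i-d_ky$, where $x_i=(Q_i+Hy)/\Omega$. Then $\varphi$ and $\psi$ have the same $Q_i$, and $0\le x_i\le y/4$ by (A.9).

At $\varphi$, each module row has length $y$, and its extras lie below its loser-preferrer. The relays have length greater than $y$. Hence $g(\varphi)=y$, by (M2) and (M3).

Index the module rows by their loser-preferrers, which are the non-root module constraints. Let $P_{kl}$ be the amount by which row $l$ promotes the non-root constraint $k$. The matrix $P$ is non-negative, with column sums at most $c$. The vector $v_k=\psi_k-\varphi_k$ on these constraints is non-negative. So $\alpha=\sum_{j\ge0}P^jv$ is a non-negative solution of $\alpha-P\alpha=v$.

Add to $\psi$ the update vector of each module row $l$, multiplied by $\alpha_l$. The result agrees with $\varphi$ away from the roots. It agrees at the roots too, because the $Q_i$ are conserved.

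Rounding each $\alpha_l$ down gives a vector $\varphi+O(1)$ that still satisfies (A.11). It is produced by a finite sequence of updates. Any row can trigger an update from any vector, so the learner reaches this vector with positive probability.

Count updates from this point, so that $\theta(0)=\varphi+O(1)$ and $g(0)=y+O(1)$. For large $y$, Lemma 3(a) shows that all later updates are greedy with probability at least $1/2$. Fix any such run. By Lemma 2, $g(N)\to\infty$ and

$$g(N)\le g(N')+O(1)\quad\text{whenever }N\le N'. \tag{A.12}$$

Call time $N$ *regular* if every row has length at least $g(N)$.

**Step 2: a criterion for regularity.** Suppose that, at some time and for some $C>0$,

$$g\ge8C,\qquad\theta_{A_i}\le g/4+C,\qquad\theta_{B_i}\ge-g-C\quad\text{for all }i. \tag{A.13}$$

I claim that this time is regular. The rows without extras have length at least $g$, by (M3). So each chain is decreasing. By (M3) again, the row of $Z_{i,1}$ has length at least $g$. It follows that $\theta_{Z_{i,j}}\le\theta_{A_i}-jg$.

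In each remaining row, all extras lie at least $g/2$ below the parent. This is clear for the row of $B_i$. For relay $i$, (A.13) gives

$$\theta_{Z_{i+1,2}}\le-\tfrac74g+C\le\theta_{B_i}-\tfrac12g.$$

Suppose that such a row had length less than $g$, and lower its loser-preferrer until the length is $g$. By (M4), its margin strictly increases. By (M3), the margin then equals $g/\sqrt2=\mu$. So it was less than $\mu$ before, which is impossible.

**Step 3: the roots rise slowly.** Let $N$ be regular, let $N'\ge N$, and put $\delta=g(N')-g(N)$. By (A.10) and (A.12), there is a number $u=\delta+O(1)$, with $u\ge0$, that has the following property. Whenever a row triggers an update between $N$ and $N'$, its length exceeds its length at time $N$ by at most $u$.

During this interval, a constraint of stratum $j$ is never more than $j(u+1)$ below its value at time $N$. This follows by induction on $j$. Roots are never demoted. A constraint of stratum $j\geq1$ has its parents in stratum $j-1$, so it can be demoted only while it is at most $(j-1)(u+1)+u$ below its value at time $N$.

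Since $X$ is never promoted, the interval contains at most $2(u+1)$ relay updates. These add at most $z(u+1)$ to $Q_i$. The non-root terms of $Q_i$ lose at most $H(u+1)$ in total. By (A.9),

$$\theta_{A_i}(N')-\theta_{A_i}(N)\le\delta/4+O(1),\qquad\theta_{B_i}(N')-\theta_{B_i}(N)\ge-\delta-O(1). \tag{A.14}$$

For large $y$, time 0 satisfies (A.13) with $C=O(1)$, so it is regular. Now apply (A.14) with $N=0$. Together with (A.12), it shows that for large $y$ every time satisfies (A.13) with $C=O(1)$. Hence *every time is regular*.

**Step 4: the modules are rigid.** I claim that every module row has length $g+O(1)$ at all times. Regularity gives the lower bound. The upper bound is proved by induction on the stratum of the row's loser-preferrer $k$.

Given $N'$, let $N\le N'$ be the time just after the last demotion of $k$, or 0 if there has been none. At time $N$, the length is at most $g(N)+O(1)$, by (A.10) or by Step 1. Between $N$ and $N'$, the value of $k$ does not fall.

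In the same interval, the parent $p$ rises by at most $\delta/4+O(1)$. If $p$ is the root, this is (A.14). Otherwise it follows from (A.14), (A.12) and the inductive hypothesis, which gives $\theta_p=\theta_{A_i}-d_pg+O(1)$ at all times. The length at $N'$ is therefore at most $g(N)+\delta/4+O(1)$. Since $\delta\ge-O(1)$, this is at most $g(N')+O(1)$, as claimed.

So $\theta_k=\theta_{A_i}-d_kg+O(1)$ throughout module $i$, and $\Omega\,\theta_{A_i}=Q_i+Hg+O(1)$. With $\lambda=cb/(2\Omega)$, this yields

$$\theta_{A_i}-\theta_{A_j}=\lambda(S_i-S_j)+O(1),\qquad\theta_{B_i}-\theta_{B_j}=\lambda(S_i-S_j)+O(1). \tag{A.15}$$

When relay $i$ triggers an update, its length is at most $g+2$, while the other relays have length at least $g$. Hence $\theta_{B_i}\le\theta_{B_j}+2$ for all $j$. By (A.15), there is a positive integer $\tau$, depending only on the matrix and on $c$, such that

$$\text{relay }i\text{ triggers an update only if }S_i\le\min_jS_j+\tau. \tag{A.16}$$

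Regularity and (A.13) also give $\theta_X\le\theta_{A_1}-2g\le-g$. Counting the updates of Step 1 as well,

$$\text{the number of relay updates so far is at least }g. \tag{A.17}$$

In particular, there are infinitely many relay updates.

**Step 5: the spiral.** Choose $h_0\ge2\tau+2$ so large that

$$(G-1)(h-\tau)-G(2\tau+1)\ge2h\quad\text{for all }h\ge h_0.$$

This is possible because $G\ge4$. Then choose $y\ge h_0$ large enough for Steps 1–4.

Say that the run is in *position* $(i,h)$ if $S_{i+1}>S_i+\tau$ and $S_{i-1}=S_i+h$, where $h\ge h_0$. By (A.11), it starts in position $(1,Gh_0)$.

From position $(i,h)$, (A.8) and (A.16) force the next $\lceil h-\tau\rceil$ relay updates to use relay $i$. After them,

$$S_i-S_{i-1}\ge-\tau,\qquad S_{i+1}-S_i>\tau+(G-1)(h-\tau).$$

Consider the following $2\tau+1$ relay updates. Each lowers $S_{i+1}-S_i$ by at most $G$, so this difference stays above $\tau+2h$. By (A.16), none of them uses relay $i+1$. Each therefore raises $S_i-S_{i-1}$ by 1 or by $G-1$. At the end,

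$$S_i>S_{i-1}+\tau,\qquad S_{i+1}-S_i>2h. \tag{A.18}$$

The run has thus reached a position $(i-1,h')$ with $h'\ge2h$, after at most $2h$ relay updates.

The positions therefore cycle through the three modules forever, and $h$ at least doubles each time. When position $(i,h)$ is reached, at most $4y+2h$ relay updates have occurred in total.

* In position $(2,h)$ we have $S_1-S_2=h$, and $g\le4y+2h$ by (A.17).
* In the position that follows $(1,h)$ we have $S_2-S_1>2h$ by (A.18), and $g\le4y+4h$.

By (A.15), the ratio $(\theta_{A_1}-\theta_{A_2})/g$ has upper limit at least $\lambda/2$ and lower limit at most $-\lambda/2$. Since $g/\rho_t\to\sqrt2$ by Theorem 1, (13) follows.

**Step 6: disjoint copies.** Take $J$ copies of the matrix on disjoint sets of constraints, with the same relative frequencies within each copy. Their sequences of updates are independent, and each is distributed as above. Each copy receives a positive limiting fraction of the data, which changes $\rho_t$ only by $o(1)$. If $p>0$ is the probability of (13) for one copy, some copy satisfies (13) with probability $1-(1-p)^J$. ∎

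## Appendix E. Convergence in direction of the HG learner

*Proof of Fact 2.* Let $u$ be a maximizing unit vector and $\gamma>0$ the maximum. The error region of a datum $a$ is a half-space at distance $(w\cdot a)_+/\|a\|$ from $w$. The least such distance $\mu$ is at most $\gamma\|w\|$, which is $O(N)$ after $N$ updates.

The estimate (A.3) holds with the same proof. Apply it with $r^2=\mu^2+2\sigma^2(n+2)\log N$. By Borel–Cantelli, almost surely the datum $a$ that triggers update $N+1$ satisfies

$$w\cdot a\le\|a\|\big(\gamma\|w\|+O(\sqrt{\log N})\big).$$

Let $s_N=\Theta(N)$ be the sum of $\|a\|$ over the first $N$ updates. Then $u\cdot w(N)\ge\gamma s_N-O(1)$, so $\|w(N)\|$ grows linearly. Consequently,

$$\|w+a\|\le\|w\|+\frac{2\,w\cdot a+\|a\|^2}{2\|w\|}\le\|w\|+\gamma\|a\|+o(1).$$

Summing gives $\|w(N)\|\le\gamma s_N+o(N)$. Hence $u\cdot w(N)/\|w(N)\|\to1$, which means that $w/\|w\|\to u$. The argument applies to every maximizer $u$, so the maximizer is unique. ∎
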